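\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{criterion}{Criterion}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{The Optimal Transient of Supervisory Switching Control:\\ Dwell Time and Quasi-Analyticity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the transient cost of stabilizing an unknown system by switching among $N$ candidate controllers, only one of which need be stabilizing. Existing guarantees for general candidates are exponential in $N$, and this is usually attributed to the need to try unstable controllers. We show that in continuous time the exponential has two sources only: the dwell time $\tau$ and a lack of smoothness. For partially observed nonlinear systems whose outputs obey quasi-analytic derivative bounds, including linear systems, the optimal $L_2$-gain is $\exp(\Theta(N\tau+\log N))$. It is therefore polynomial in $N$ when $\tau\le 1/N$. For derivative bounds that are not quasi-analytic, it is $\exp(\Theta(N))$ however fast one switches. Our supervisor uses no model and no probing signal, tolerates adversarial disturbances, and has dimension-free guarantees. It runs each candidate briefly, extrapolates the output, and rejects a bad candidate before the state has grown. The gain remains polynomial when no candidate is stabilizing, provided that some switching law is.
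\end{abstract}

\section{Introduction}

This paper asks how large a transient must be accepted when we do not know which of $N$ controllers stabilizes a plant. In \emph{supervisory switching control}, a high-level rule watches the measurements and decides which candidate is placed in the loop \cite{morse96,hespanha}. The candidates are typically chosen to cover the plant uncertainty \cite{anderson}, so $N$ can be large. Switches are separated by a \emph{dwell time}, which prevents chattering and leaves time to judge the active candidate.

Supervisors that use no model go back to pre-routed switching \cite{martensson,fu} and unfalsified control \cite{safonov}. They keep a candidate until its behavior is seen to be unacceptable. Each rejection may then multiply the state by a constant, so the transient can be exponential in $N$. Better bounds are known for parametrized linear models of fixed order \cite{morse04,zmf}, but they rely on that structure.

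Recent finite-time analyses retain the exponential. For fully observed nonlinear systems, Li et al.\ \cite{li} obtain a gain exponential in the number of destabilizing candidates, and explain it by the need to try each of them; see also \cite{kim}. For partially observed linear systems with $N$ known models and Gaussian probing, Sun and Jadbabaie \cite{sj1} find the matching controller in $O(N\log^2N)$ steps. Their gain is exponential in that time. Citing \cite{chen}, they regard an exponential penalty as unavoidable. Their later work \cite{sj2} replaces $N$ by the independence number of a feedback graph, which can still equal $N$, and leaves nonlinear systems open.

These analyses are in discrete time, where every trial lasts at least one step. Yet the experiment in \cite{sj1} uses a finely sampled continuous-time plant, and its small transient is credited to ending trials early. This suggests treating the dwell time as a resource and asking what the best supervisor can do with it.

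\paragraph{Contributions.}
We answer this question for partially observed nonlinear systems with adversarial disturbances (Theorem~\ref{thm:main}). Suppose that the $k$th time derivative of each undisturbed closed-loop output is at most $M_k$ times the norm of the state. The optimal $L_2$-gain $\Gamma$ with dwell time $\tau$ then satisfies
\[
\log\Gamma=\begin{cases}\Theta(N\tau+\log N)&\text{if }\sum_k M_k/M_{k+1}=\infty,\\ \Theta(N)&\text{if }\sum_k M_k/M_{k+1}<\infty.\end{cases}
\]
The dividing line is the Denjoy--Carleman condition for quasi-analyticity. In the first case the coefficient of $N\tau$ is exactly one, and for $\tau\le1/N$ the overshoot from the initial state does not depend on $N$. For linear systems we also find the degree of the polynomial up to a universal factor.

The upper bounds hold for all values of the stability constants, and need no models, observability, separation or probing. The lower bounds hold once these constants are not too favorable, even for supervisors that see the state and have a list of $N$ models. Finally, Theorem~\ref{thm:switch} gives a polynomial gain without assuming that any candidate is stabilizing.

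Several ingredients have precedents. Short experiments are used to learn local behavior in \cite{miller,ornik}, and \cite{dehghani} validates linear controllers before inserting them. Our monitor is a norm estimator \cite{ksw}, justified by output injection as in \cite{hm}. Our forecast draws on least-squares extrapolation \cite{dt} and optimal recovery \cite{mr}. To our knowledge, the polynomial gain, the dwell-time law and the role of quasi-analyticity in switching control are new.

\section{Problem Settings}

Let $x$ collect the states of the plant and the multi-controller, and let $y$ collect the signals available to the supervisor. Their dimensions are finite but arbitrary. Under a switching signal $p(t)\in[N]$, where $N\ge2$, the closed loop is
\begin{equation}\label{eq:sys}
\dot x=f_{p(t)}(x)+w,\qquad y=g(x)+\eta .
\end{equation}
The disturbance $d=(w,\eta)$ is any locally square-integrable signal. We write $\phi_j^t$ for the flow of $f_j$. The supervisor knows neither $f_j$ nor $g$. It knows only the constants in the following assumptions.

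\begin{assumption}\label{a:lip}
The maps $f_j$ and $g$ are $1$-Lipschitz and vanish at the origin, and $|f_i(x)-f_j(x)|\le2|g(x)|$ for all $i,j,x$.
\end{assumption}

The last inequality says that the candidates act through measured signals. If a Lipschitz plant and Lipschitz controllers share the equilibrium $0$, and $g$ lists the plant output and the controller state, then Assumption~\ref{a:lip} holds after rescaling time and $y$. Noise that passes through the controller is included in $w$.

\begin{assumption}\label{a:stab}
For given $\kappa\ge2$ and $\alpha\in(0,1]$, some unknown $j_\star$ satisfies $|\phi_{j_\star}^t(x)|\le\kappa e^{-\alpha t}|x|$ for all $x$ and $t\ge0$.
\end{assumption}

\begin{assumption}\label{a:smooth}
For all $j$ and $x$, the output $Y(t)=g(\phi_j^t(x))$ is smooth and $|Y^{(k)}(0)|\le M_k|x|$ for all $k\ge0$. Here $M=(M_k)$ is a given log-convex sequence with $1=M_0\le M_1$.
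\end{assumption}

\begin{definition}
A positive log-convex sequence $M$ is \emph{quasi-analytic} if $\sum_k M_k/M_{k+1}=\infty$.
\end{definition}

Linear systems satisfying Assumption~\ref{a:lip} have $M_k=1$, so they belong to every class. The analytic bounds $M_k=R^kk!$ are quasi-analytic. The Gevrey bounds $M_k=(k!)^s$ with $s>1$ are not.

A \emph{supervisor} is a deterministic causal map $y\mapsto p$ whose loop with any Lipschitz system \eqref{eq:sys} has a unique solution, with finitely many switches in finite time. It has dwell time $\tau\in[0,1]$ if every candidate it selects is kept for time at least $\tau$. Its \emph{gain} on a system is the least $\Gamma$ such that
\[
\norm{x}_{[0,T]}\le\Gamma\norm{d}_{[0,T]}\quad\text{for all $T$ and $d$, when }x(0)=0 .
\]
Let $\Gamma_M(N,\tau)$ be the infimum, over supervisors with dwell time $\tau$, of the worst gain over systems satisfying Assumptions~\ref{a:lip}--\ref{a:smooth}. Let $\Gamma_{\rm lin}(N,\tau)$ be the same quantity for linear systems.

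\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_I$ for the $L_2$-norm on an interval $I$. The constants $C,C_0,C_1$, and those implied by $O$ and $\Theta$, depend only on $(M,\alpha,\kappa)$. The symbols $\lesssim$ and $\asymp$ hide universal constants. No constant depends on a dimension.

\section{Algorithm Design and Evaluation Criteria}

The algorithm works in episodes. Each episode begins with a trial of length $\delta$, from which we forecast the output over a much longer horizon $H$. A candidate with a good forecast is kept for the whole horizon. Any other candidate is replaced as soon as the dwell time allows. We set
\begin{equation}\label{eq:par}
\beta=\frac\alpha2,\quad \Lambda=\kappa^{1+2/\alpha},\quad \theta=\frac1{16\Lambda},\quad \varepsilon=\beta\theta^2,\quad \Omega=\frac\kappa\varepsilon,\quad H=\frac{\log\Omega}{\beta}.
\end{equation}
For linear systems we use $\Lambda=\kappa$ instead. In both cases $\kappa e^{-\beta H}=\varepsilon$, $\Omega^2\le e^H$ and $H\ge1/\beta$.

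\begin{algorithm}[h]
\caption{Switching by forecast}\label{alg}
\begin{algorithmic}[1]
\State Input: dwell time $\tau$ and trial length $\delta\le H$. Set $\sigma=\max\{\tau,\delta\}$, $t=0$, $j=1$.
\State Run the monitor $\dot m=-\beta m+|y|$, $m(0)=0$, at all times.
\Loop
\State Apply candidate $j$ on $[t,t+\delta]$ and compute a forecast $\widehat Y$ (Criterion~\ref{c:for}).
\If{Criterion~\ref{c:acc} accepts} keep $j$ until $t+H$, and set $t\gets t+H$.
\Else{} keep $j$ until $t+\sigma$, and set $t\gets t+\sigma$, $j\gets(j\bmod N)+1$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

There are two difficulties. A trial of length $1/N$ is too short for instability to show, and a stabilizing candidate may itself increase the state at first. Also, the state is hidden and the disturbance level is unknown, so no fixed threshold can be used. The two criteria address these in turn.

\subsection{Criterion 1: Output Forecast}

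For an episode starting at time $t$ with candidate $j$, let $Y(s)=g(\phi_j^s(x(t)))$ be the undisturbed future output. We score a function $Z$ on $[0,H]$ by
\[
S(Z)=\int_0^He^{-\beta(H-s)}|Z(s)|\,ds .
\]
A quasi-analytic function is determined by its derivatives at one point. By compactness, a fixed number $r$ of derivatives determines it to accuracy $\varepsilon$. Estimating them from a window of length $\delta$ amplifies the disturbance by only a power of $1/\delta$.

\begin{criterion}\label{c:for}
Let $q$ be the polynomial of degree less than $r$ closest to $s\mapsto y(t+s)$ in $L_2[0,\delta]$. Return $\widehat Y(s)=\sum_{k<r}a_k(s)\,q^{(k)}(0)$ for $s\in[0,H]$.
\end{criterion}

The next result supplies $r$ and the functions $a_k$. It is proved in Appendix~\ref{app:for}.

\begin{proposition}\label{p:for}
Let $M$ be quasi-analytic. There are $r\ge1$, $\delta_0\in(0,1]$, $C\ge1$ and functions $a_k$, depending only on $(M,\alpha,\kappa)$, such that for $\delta\le\delta_0$ and $K=C\delta^{1/2-r}$,
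\begin{equation}\label{eq:for}
|S(\widehat Y)-S(Y)|\le\theta^2|x(t)|+K\norm d_{[t,t+\delta]} .
\end{equation}
For linear systems one can take $\delta_0=1$, $r=\lceil60H\rceil$ and $\widehat Y=q$.
\end{proposition}

\subsection{Criterion 2: Acceptance}

We compare the forecast with the monitor, which stands in for the size of the hidden state.

\begin{criterion}\label{c:acc}
Accept the active candidate if $S(\widehat Y)\le\theta\,m(t)$, and reject it otherwise.
\end{criterion}

To state its guarantees, define
\[
W=\max\{|x|,m\},\qquad \psi(t)=\kappa e^{-\beta t}|x(0)|+3\Lambda\int_0^te^{-\beta(t-u)}|d(u)|\,du .
\]

\begin{proposition}\label{p:acc}
Suppose that the forecast satisfies \eqref{eq:for} with $K\ge1$, and let $K_1=e^{4H}K$. An episode starting at time $t$ has the following properties.
\begin{enumerate}
\item[(a)] Whatever the decision, $W(t+s)\le e^sW(t)+K_1\norm d_{[t,t+s]}$ for $0\le s\le H$.
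\item[(b)] If the candidate is accepted, then $W(t+s)\le\Omega W(t)+K_1\norm d_{[t,t+s]}$ for $\delta\le s\le H$. At $s=H$ the factor $\Omega$ can be replaced by $1/e$.
\item[(c)] If the candidate is $j_\star$ and is rejected, then $W(t)\le2\psi(t)+K_1\norm d_{[t,t+\delta]}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:acc}. The criterion never decides whether a candidate is stabilizing. It may accept a destabilizing one, but by (b) that candidate contracts $W$ during the episode, up to the disturbance.

\section{Main Result}

We now combine the two criteria and show that the outcome is optimal.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let $M$ be quasi-analytic and $\delta=\min\{\delta_0,1/N\}$. Algorithm~\ref{alg} has dwell time $\tau$, and under Assumptions~\ref{a:lip}--\ref{a:smooth} it ensures, with $\lambda=1/(H+1+N\tau)$,
\begin{equation}\label{eq:main}
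|x(t)|\le e^{N\tau}\left[C_0e^{-\lambda t}|x(0)|+C_1N^r\Big(\int_0^te^{-\lambda(t-u)}|d(u)|^2du\Big)^{1/2}\right].
\end{equation}
\item For every $M$ there is $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$ and $\kappa\ge\alpha^{-2}$, then as $N\to\infty$, uniformly in $\tau\in[0,1]$,
\[
\log\Gamma_M(N,\tau)=\begin{cases}\Theta(N\tau+\log N)&\text{if $M$ is quasi-analytic},\\ \Theta(N)&\text{otherwise.}\end{cases}
\]
In the first case, moreover, $\log\Gamma_M(N,\tau)=N\tau+O(\log N)$.
\item If $\alpha\le1/32$, $\kappa\ge\alpha^{-2}$, $\tau\le1/N$, and $N$ is large enough in terms of $\alpha$ and $\kappa$, then
\[
\log\Gamma_{\rm lin}(N,\tau)\asymp\frac{\log\kappa}{\alpha}\,\log N .
\]
\end{enumerate}
The lower bounds hold even if $y=x$ and the supervisor is given a list of $N$ systems containing the true one.
\end{theorem}

\begin{proof}[Proof sketch]
At the last rejection of $j_\star$, Proposition~\ref{p:acc}(c) bounds $W$ by the disturbance and the initial state. From then on there are at most $N$ rejections, which together multiply $W$ by at most $e^{N\sigma}\le e^{N\tau+1}$. Every other episode contracts $W$.

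For the lower bounds we run the supervisor on a decoy system in which every candidate is unstable. We then make the least used candidate stabilizing and hide the change with a disturbance. A dwell time leaves some candidate untried until time $(N-1)\tau$. A stable linear loop can imitate an unstable one to order about $\alpha^{-1}\log\kappa$. Without quasi-analyticity, a stable loop can imitate an unstable one exactly for a fixed time. The complete proof is in Appendix~\ref{app:main}.
\end{proof}

Trying $N$ unstable controllers is therefore not in itself exponentially costly. With $\tau=1/N$, the bound on the response to the initial state is independent of $N$, and only the sensitivity to disturbances grows. A fixed time step acts as a dwell time, so this is consistent with the discrete-time bounds of \cite{li,sj1}. Our lower bounds concern supervisors that only switch, and do not cover an added probing input.

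\begin{remark}[Local assumptions]
The proof of \eqref{eq:main} uses the assumptions only on the trajectory up to time $t$, and on undisturbed arcs of duration at most $H$ that start on it. If they hold only for $|x|<R$, a first-exit argument gives \eqref{eq:main} as long as its right side stays below $e^{-H}R$. For uniformly analytic closed loops and $\tau\le1/N$, we obtain a region of attraction that does not shrink with $N$.
\end{remark}

\begin{remark}[Committing to one controller]
Suppose that bounds $|x(0)|\le\bar x$ and $|d(t)|\le\bar d$ are known. If we start from $m(0)=\kappa\bar x$, then \eqref{eq:mon} below and Proposition~\ref{p:acc} hold with $\psi=3\Lambda\bar d/\beta$. Now also accept whenever $m(t)\le\bar m:=2\psi+K_1\bar d$. By (c), $j_\star$ is never rejected, so there are at most $N-1$ switches in total. The extra acceptances start from $W\le3\Lambda\bar m$. Unrolling the recursion of Appendix~\ref{app:main} from the last of them gives $|x(t)|\le Ce^{N\tau}(e^{-\lambda t}\bar x+N^r\bar d)$.
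\end{remark}

\section{Switching Without a Stabilizing Candidate}

Switching can stabilize a system whose modes are all unstable. Forecasts let us achieve this without a model, again with polynomial gain. Write $\mathcal L_j$ for the Lie derivative along $f_j$.

\begin{theorem}\label{thm:switch}
Let $M$ be quasi-analytic. Consider systems \eqref{eq:sys} in which $f_j$ and $g$ are smooth, $1$-Lipschitz and zero at the origin, and which satisfy:
\begin{enumerate}
\item[(i)] (Detectability) Some $1$-Lipschitz field $f_0$, not necessarily a candidate, has $|\phi_0^t(x)|\le\kappa e^{-\alpha t}|x|$ and $|f_j-f_0|\le2|g|$ for all $j$.
\item[(ii)] (Stabilizability) From every $x(0)$, some switching signal gives an undisturbed trajectory with $|x(t)|\le\kappa e^{-\alpha t}|x(0)|$.
\item[(iii)] (Smoothness) $|\mathcal L_{j_1}\cdots\mathcal L_{j_k}g(x)|\le M_k|x|$ for all $k$, $j_1,\dots,j_k$ and $x$.
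\end{enumerate}
There is a supervisor, depending only on $(N,M,\alpha,\kappa)$, that achieves on all these systems
\[
|x(t)|\le C_0e^{-\lambda t}|x(0)|+C_1N^{C}\Big(\int_0^te^{-\lambda(t-u)}|d(u)|^2du\Big)^{1/2},\qquad\lambda=\frac1{H+1}.
\]
Its dwell time is at least $N^{-C}$.
\end{theorem}

The supervisor forecasts the outputs of polynomially many switching plans and applies the best one. The proof is in Appendix~\ref{app:switch}.

\section{Conclusion}

The optimal gain of supervisory switching is $e^{N\tau}$ times a polynomial in $N$ for quasi-analytic closed loops. For all other smoothness classes it is exponential in $N$ at every dwell time. The exact degree of the polynomial remains open, as does the best dependence on the dwell time in Theorem~\ref{thm:switch}. It would also be useful to combine forecasts with the regret guarantees of \cite{li}.

\appendix

\section{Mathematical Preliminaries}

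We use the following classical result.

\begin{proposition}[Denjoy--Carleman; see {\cite[Section 1.3]{hormander}}]\label{p:dc}
Let $M$ be positive and log-convex. Consider the smooth functions $Z$ on an interval that satisfy $\sup|Z^{(k)}|\le R^{k+1}M_k$ for some $R$ and all $k$. If $M$ is quasi-analytic, such a function is zero whenever it vanishes together with all its derivatives at one point. Otherwise there is such a function $\chi:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.
\end{proposition}

The next lemma turns uniqueness into a linear extrapolation formula, by the duality argument of optimal recovery \cite{mr}.

\begin{lemma}\label{l:ext}
Let $M$ be quasi-analytic and $h,\epsilon>0$. There are $r$ and step functions $a_0,\dots,a_{r-1}$ on $[0,h]$ such that, in every dimension, each smooth $Z$ on $[0,h]$ with $\sup|Z^{(k)}|\le cM_k$ for all $k$ satisfies
\[
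\Big|Z(s)-\sum_{k<r}a_k(s)Z^{(k)}(0)\Big|\le\epsilon c\qquad(0\le s\le h).
\]
\end{lemma}

\begin{proof}
Taking inner products with unit vectors reduces the claim to scalar $Z$. Let $\mathcal E$ be the space of smooth functions on $[0,h]$ with finite norm $\norm Z_M=\sup_k\sup|Z^{(k)}|/M_k$. Let $\mathcal E_r$ be the subspace on which $Z^{(k)}(0)=0$ for all $k<r$.

For some $r$ we have $\sup|Z|\le\frac\epsilon2\norm Z_M$ on $\mathcal E_r$. Otherwise there are $Z_r\in\mathcal E_r$ with $\norm{Z_r}_M\le1$ and $\sup|Z_r|>\epsilon/2$. By Arzel\`a--Ascoli and a diagonal argument, a subsequence converges uniformly with all derivatives. The limit is a nonzero element of $\mathcal E$ that vanishes to infinite order at $0$, contradicting Proposition~\ref{p:dc}.

Fix $s$. By Hahn--Banach, the functional $Z\mapsto Z(s)$ on $\mathcal E_r$ extends to a functional $\Phi$ on $\mathcal E$ of norm at most $\epsilon/2$. The functional $Z(s)-\Phi(Z)$ vanishes on $\mathcal E_r$, so it is a linear combination of the $Z^{(k)}(0)$ with $k<r$. This gives coefficients with error at most $\epsilon c/2$ at $s$. Choose them on a finite grid of mesh $\epsilon/(2M_1)$, and use the nearest grid point elsewhere.
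\end{proof}

Next, let $x$ and $\bar x$ follow the same switching signal, with $\bar x$ undisturbed. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gron}
|x(t+s)-\bar x(t+s)|\le e^s\big(|x(t)-\bar x(t)|+\sqrt s\,\norm d_{[t,t+s]}\big).
\end{equation}
If $\bar x(t)=x(t)$, $Y(u)=g(\bar x(t+u))$ and $s\le H$, it follows that
\begin{equation}\label{eq:out}
\int_0^s|y(t+u)-Y(u)|\,du\le(He^H+1)\sqrt H\,\norm d_{[t,t+s]}\le e^{3H}\norm d_{[t,t+s]} .
\end{equation}

Finally, past outputs bound the state under arbitrary switching.

\begin{lemma}\label{l:norm}
Let $f_0$ satisfy condition (i) of Theorem~\ref{thm:switch}. Under Assumptions~\ref{a:lip} and~\ref{a:stab} one can take $f_0=f_{j_\star}$. For every switching signal and all $s\le t$,
\[
|x(t)|\le\kappa e^{-\beta(t-s)}|x(s)|+\Lambda\int_s^te^{-\beta(t-u)}\big(2|g(x(u))|+|w(u)|\big)du .
\]
\end{lemma}

\begin{proof}
We have $\dot x=f_0(x)+v$ with $|v|\le2|g(x)|+|w|$. If $f_0$ is linear, variation of constants gives the claim with $\Lambda=\kappa$. In general, Gr\"onwall's inequality gives
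\[
|x(a+h)|\le\kappa e^{-\alpha h}|x(a)|+e^h\int_a^{a+h}|v| .
\]
Let $T_0=\beta^{-1}\log\kappa$, so that $\kappa e^{-\alpha T_0}=e^{-\beta T_0}$. Divide $[s,t]$ into blocks of length $T_0$, allowing the first to be shorter, and iterate. The weight of $|x(s)|$ is at most $\kappa e^{-\beta(t-s)}$. If the block containing $u$ is followed by $k$ blocks, then $t-u\le(k+1)T_0$. The weight of $|v(u)|$ is therefore at most $e^{T_0-\beta kT_0}\le e^{(1+\beta)T_0}e^{-\beta(t-u)}$, and $e^{(1+\beta)T_0}=\kappa^{1+2/\alpha}$.
\end{proof}

\section{Proof of Proposition~\ref{p:for}}\label{app:for}

Write $X=|x(t)|$ and $D=\norm d_{[t,t+\delta]}$. Since $|S(\widehat Y)-S(Y)|\le\beta^{-1}\sup|\widehat Y-Y|$ and $\varepsilon=\beta\theta^2$, it suffices to prove
\begin{equation}\label{eq:sup}
\sup_{[0,H]}|\widehat Y-Y|\le\varepsilon X+C\delta^{1/2-r}D .
\end{equation}
Assumption~\ref{a:smooth}, applied at $\phi_j^s(x(t))$, gives $|Y^{(k)}(s)|\le M_ke^sX$. Let $Q$ be the Taylor polynomial of $Y$ at $0$ of degree $r-1$. For $\delta\le1$ we have $|Y-Q|\le eM_r\delta^rX/r!$ on $[0,\delta]$. Also $\norm{y(t+\cdot)-Y}_{[0,\delta]}\le4D$ by \eqref{eq:gron}. The least-squares projection is a contraction that fixes $Q$, so
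\begin{equation}\label{eq:ls}
\norm{q-Q}_{[0,\delta]}\le\frac{eM_r}{r!}\delta^{r+1/2}X+4D .
\end{equation}

\paragraph{Case 1: general quasi-analytic $M$.}
Take $r$ and $a_k$ from Lemma~\ref{l:ext} with $h=H$ and $\epsilon=\varepsilon e^{-H}/2$. Then $\sum_ka_kY^{(k)}(0)$ is within $\varepsilon X/2$ of $Y$. By equivalence of norms on scalar polynomials of degree less than $r$, and by scaling,
\[
|q^{(k)}(0)-Y^{(k)}(0)|\le C\delta^{-k-1/2}\norm{q-Q}_{[0,\delta]}\qquad(k<r).
\]
The vector case follows by taking inner products. With \eqref{eq:ls} we get $\sup|\widehat Y-Y|\le(\varepsilon/2+C\delta)X+C\delta^{1/2-r}D$. This gives \eqref{eq:sup} for small enough $\delta_0$.

\paragraph{Case 2: linear systems.}
Here $M_k=1$ and $\widehat Y=q$. Expand $q-Q$ in the orthonormal basis $\sqrt{(2k+1)/\delta}\,P_k(2s/\delta-1)$, where the Legendre polynomials satisfy $|P_k(z)|\le(2\max\{1,|z|\})^k$. Cauchy--Schwarz gives
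\[
\sup_{[0,H]}|q-Q|\le r\delta^{-1/2}(4H/\delta)^{r-1}\norm{q-Q}_{[0,\delta]} .
\]
Moreover $|Y-Q|\le e^HH^rX/r!$ on $[0,H]$. For $r=\lceil60H\rceil$, the total coefficient of $X$ is at most
\[
\frac{e^HH^r+r(4H)^r}{r!}\le\frac{2(8H)^r}{r!}\le2\Big(\frac{8eH}r\Big)^r\le2e^{-r}\le\varepsilon .
\]
The coefficient of $D$ is $4r(4H)^{r-1}\delta^{1/2-r}$. This proves \eqref{eq:sup}. \qed

\section{Proof of Proposition~\ref{p:acc}}\label{app:acc}

\paragraph{Part (a).}
The derivatives of $|x|$ and $m$ are both at most $W+|d|$ almost everywhere. Hence $W(t+s)\le e^s(W(t)+\sqrt s\norm d_{[t,t+s]})$, and $e^H\sqrt H\le K_1$.

\paragraph{Part (b).}
Let $\delta\le s\le H$ and $D=\norm d_{[t,t+s]}$. Acceptance and \eqref{eq:for} give $S(Y)\le2\theta W(t)+KD$. We also have $\int_0^se^{-\beta(s-u)}|Y(u)|\,du\le e^{\beta(H-s)}S(Y)$. Bound $|x|$ by applying Lemma~\ref{l:norm} to the undisturbed trajectory and adding \eqref{eq:gron}. Bound $m$ by its defining equation and \eqref{eq:out}. Together these give
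\begin{align*}
W(t+s)&\le\kappa e^{-\beta s}W(t)+2\Lambda e^{\beta(H-s)}S(Y)+e^{3H}D\\
&\le\big(\kappa e^{-\beta s}+\tfrac14e^{\beta(H-s)}\big)W(t)+(2\Lambda\Omega K+e^{3H})D .
\end{align*}
The first coefficient is at most $\kappa+\Omega/4\le\Omega$, and at $s=H$ it equals $\varepsilon+1/4\le1/e$. The second is at most $K_1$, because $2\Lambda\Omega\le\Omega^2\le e^H$.

\paragraph{Part (c).}
Lemma~\ref{l:norm} and $|g(x)|\le|y|+|\eta|$ give
\begin{equation}\label{eq:mon}
|x(t)|\le2\Lambda m(t)+\psi(t).
\end{equation}
Let $D=\norm d_{[t,t+\delta]}$. For $j_\star$ we have $|Y(s)|\le\kappa e^{-2\beta s}|x(t)|$, so $S(Y)\le\beta^{-1}\kappa e^{-\beta H}|x(t)|=\theta^2|x(t)|$. Rejection and \eqref{eq:for} then imply
\[
m(t)\le2\theta|x(t)|+16\Lambda KD .
\]
Substituting in \eqref{eq:mon} and using $4\Lambda\theta=1/4$ yields $|x(t)|\le\frac43\psi(t)+43\Lambda^2KD$. The last display then gives the same bound for $m(t)$. Finally, $43\Lambda^2\le\Omega\le e^{4H}$. \qed

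\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Part 1: Upper bounds}

We first allow any $\delta\le H$ and any forecast satisfying \eqref{eq:for}. Every episode lasts between $\sigma$ and $H$, so the dwell time is respected. Put
\[
\nu=\frac1{H+N\sigma}\le\beta,\qquad \mathcal D(t)=\Big(\int_0^te^{-\nu(t-u)}|d(u)|^2du\Big)^{1/2}.
\]
Let $0=t_0<t_1<\cdots$ be the starting times of the episodes, and write $W_\ell=W(t_\ell)$ and $D_\ell=\norm d_{[t_\ell,t_{\ell+1}]}$. By Proposition~\ref{p:acc},
\[
W_{\ell+1}\le\rho_\ell W_\ell+K_1D_\ell ,
\]
where $\rho_\ell=1/e$ after an acceptance and $\rho_\ell=e^\sigma$ after a rejection.

Fix $t\in[t_n,t_{n+1})$. Let $k<n$ be the last episode in which $j_\star$ was rejected, so that $W_k\le2\psi(t_k)+K_1D_k$. If there is none, take $k=0$ and use $W_0\le\psi(0)$. The order of the candidates is cyclic, so at most $N$ of the episodes $k,\dots,n-1$ are rejections.

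Suppose that $k\le a\le n$ and that $A$ of the episodes $a,\dots,n-1$ are acceptances. Then $\nu(t_n-t_a)\le\nu(AH+N\sigma)\le A+1$, and hence
\[
\prod_{\ell=a}^{n-1}\rho_\ell\le e^{N\sigma-A}\le e^{N\sigma+1}e^{-\nu(t_n-t_a)} .
\]
Unrolling the recursion, with $c_\ell=e^{-\nu(t_n-t_{\ell+1})}$, gives
\begin{equation}\label{eq:unroll}
W_n\le2e^{N\sigma+1}\Big(e^{-\nu(t_n-t_k)}\psi(t_k)+K_1\sum_{\ell=k}^{n-1}c_\ell D_\ell\Big).
\end{equation}
Episodes last at least $\sigma$, so $\sum c_\ell\le2/(\nu\sigma)=2(N+H/\sigma)$. They last at most $1/\nu$, so $\sum c_\ell D_\ell^2\le e^2\mathcal D(t)^2$. Cauchy--Schwarz, applied to the sum and to the integral in $\psi$, therefore gives
\begin{align*}
\textstyle\sum c_\ell D_\ell&\lesssim\sqrt{N+H/\sigma}\;\mathcal D(t),\\
e^{-\nu(t_n-t_k)}\psi(t_k)&\lesssim\kappa e^{-\nu t}|x(0)|+\Lambda\beta^{-1/2}\mathcal D(t).
\end{align*}
In the current episode, parts (a) and (b) of Proposition~\ref{p:acc} give $W(t)\le\Omega e^\sigma W_n+K_1\sqrt e\,\mathcal D(t)$. Since $\Lambda\beta^{-1/2}\le K_1$, we conclude from \eqref{eq:unroll} that
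\begin{equation}\label{eq:gen}
|x(t)|\lesssim\Omega e^{(N+1)\sigma}\Big(\kappa e^{-\nu t}|x(0)|+K_1\sqrt{N+H/\sigma}\;\mathcal D(t)\Big).
\end{equation}
By Fubini's theorem, $\norm{\mathcal D}_{[0,T]}\le\nu^{-1/2}\norm d_{[0,T]}$, so \eqref{eq:gen} also bounds the gain.

Suppose that $M$ is quasi-analytic and $\delta=\min\{\delta_0,1/N\}$. Then $(N+1)\sigma\le N\tau+2$, $\nu\ge\lambda$ and $N+H/\sigma\le2H/\delta$. With Proposition~\ref{p:for} and $\delta\ge\delta_0/N$, this proves \eqref{eq:main}, and hence
\begin{equation}\label{eq:ub}
\Gamma_M(N,\tau)\le C_1N^re^{N\tau}\sqrt{H+1+N\tau}.
\end{equation}
The same bound holds for $\Gamma_{\rm lin}$ with $r\lesssim\alpha^{-1}\log(\kappa/\alpha)$.

For arbitrary $M$, take $\delta=H$ and $\widehat Y=y(t+\cdot)$. By \eqref{eq:out}, inequality \eqref{eq:for} holds with $K=e^{3H}$. Then \eqref{eq:gen} gives $\log\Gamma_M(N,\tau)=O(N)$.

\subsection*{Part 2: Lower bounds}

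Throughout, $g(x)=x$ and $\eta=0$, so Assumption~\ref{a:lip} holds for any $1$-Lipschitz fields that vanish at $0$. Each construction has a linear \emph{decoy} $(f_1^0,\dots,f_N^0)$. In the decoy, the first coordinate obeys $\dot\xi=a\xi$ under every candidate, for some $a>0$. \emph{System $i$} is obtained by replacing $f_i^0$ with a stable field $f_i^1$.

Fix a supervisor, which may depend on these $N$ systems. Run it on the decoy from $x(0)=0$, with the disturbance $w^0$ equal to the first basis vector on $[0,1]$ and zero afterwards. Let $(x,p)$ be the result, and let $T_i(t)$ be the time spent on candidate $i$ up to time $t$. Then
\[
0\le\xi(t)\le e^{at},\qquad\xi(1)\ge1,\qquad\xi(t)\ge e^{a(t-s)}\xi(s)\quad(s\le t).
\]
The same pair $(x,p)$ solves the closed loop of system $i$ under the disturbance $w^0+w^i$, where
\[
w^i(t)=\mathbf 1\{p(t)=i\}\,\big(f_i^0(x(t))-f_i^1(x(t))\big).
\]
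By uniqueness of solutions, for every $T\ge2$ the gain on system $i$ is at least
\begin{equation}\label{eq:decoy}
\frac{\norm\xi_{[T-1,T]}}{1+\norm{w^i}_{[0,T]}}\ge\frac{e^{a(T-2)}}{1+\norm{w^i}_{[0,T]}} .
\end{equation}

\paragraph{Construction 1: the dwell time.}
Take $x=\xi\in\RR$, $f_j^0(x)=x$ and $f_i^1(x)=-x$. Some candidate $i$ is unused before $T=(N-1)\tau$. If $N\tau\ge3$, then $T\ge2$, and \eqref{eq:decoy} gives
\begin{equation}\label{eq:lb1}
\Gamma_{\rm lin}(N,\tau)\ge e^{N\tau-3}.
\end{equation}

\paragraph{Construction 2: the polynomial degree.}
Let $\alpha\le1/32$, $\kappa\ge\alpha^{-2}$ and $n=\lfloor\log(\alpha\kappa)/(28\alpha)\rfloor$. Then $n\ge1$ and $n\asymp\alpha^{-1}\log\kappa$. The state consists of $\xi$ and one chain $z^j\in\RR^n$ for each candidate. Writing $z_0^j=\xi$, the decoy is
\[
\dot\xi=\alpha\xi,\qquad\dot z_k^j=-\big(\tfrac14-2\alpha\big)z_k^j+\tfrac14\mathbf 1\{p=j\}\,z_{k-1}^j\quad(1\le k\le n).
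\]
Each $f_j^0$ has operator norm at most $1/2$. Let $\gamma=1/(1-4\alpha)$. Let $v$ have entries $(1,\gamma,\dots,\gamma^n)$ in the coordinates $(\xi,z^i)$ and zeros elsewhere. Then $f_i^0(v)=\alpha v$ and $|v|\le\gamma^n/(2\sqrt\alpha)$. Define
\[
f_i^1(x)=f_i^0(x)-3\alpha\gamma^{-n}z_n^i\,v .
\]
The added term has norm at most $\frac32\sqrt\alpha\,|z_n^i|\le\frac12|z_n^i|$, so $f_i^1$ is $1$-Lipschitz.

We now check Assumption~\ref{a:stab}. Put $\zeta_k=z_k^i-\gamma^k\xi$, and let $U$ be the shift matrix on $\RR^n$. Under $f_i^1$,
\[
\dot\zeta=\big(-\tfrac14+2\alpha+\tfrac14U\big)\zeta,\qquad\dot\xi=-2\alpha\xi-3\alpha\gamma^{-n}\zeta_n .
\]
With $\omega=1/(1-16\alpha)$, we have $\norm{e^{tU/4}}_{\rm op}\le\sum_{k<n}(t/4)^k/k!\le\omega^ne^{t/(4\omega)}$. For a unit initial state, $|\zeta(0)|\le2|v|\le\gamma^n/\sqrt\alpha$. Hence
\[
|\zeta(t)|\le\frac{(\gamma\omega)^n}{\sqrt\alpha}e^{-2\alpha t},\qquad
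|\xi(t)|\le e^{-2\alpha t}\Big(1+\frac{3\alpha t\,\omega^n}{\sqrt\alpha}\Big)\le e^{-\alpha t}\Big(1+\frac{3\omega^n}{e\sqrt\alpha}\Big).
\]
The other chains together have norm at most $e^{-\alpha t}$. Since $\log(\gamma\omega)\le28\alpha$,
\[
e^{\alpha t}|x(t)|\le e^{\alpha t}\big(|v||\xi(t)|+|\zeta(t)|\big)+1\le\frac{(\gamma\omega)^n}\alpha\Big(\frac32\sqrt\alpha+\frac3{2e}+\alpha\Big)\le\frac{e^{28\alpha n}}\alpha\le\kappa .
\]

Along the decoy trajectory all coordinates are nonnegative, and $\dot z_k^i\le\mathbf 1\{p=i\}z_{k-1}^i$. Induction on $k$ gives $z_k^i(t)\le e^{\alpha t}T_i(t)^k/k!$. Take $T=(n/\alpha)\log N\ge2$, so that $e^{\alpha T}=N^n$, and choose $i$ with $T_i(T)\le T/N$. Then $\norm{w^i}_{[0,T]}\le\alpha^{-1/2}e^{\alpha T}(T/N)^n=\alpha^{-1/2}T^n$. For every $\tau$, \eqref{eq:decoy} gives
\begin{equation}\label{eq:lb2}
\Gamma_{\rm lin}(N,\tau)\ge\frac{\sqrt\alpha}4\Big(\frac{\alpha N}{n\log N}\Big)^n .
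\end{equation}

\paragraph{Construction 3: $M$ is not quasi-analytic.}
We first build a stable planar field that agrees with an unstable linear field on a cone. Let $\chi$ be as in Proposition~\ref{p:dc}, and let $c(s)=(\cos s,\sin s)$. For $s_0\in(0,1/2]$, let $P$ be the $2\pi$-periodic curve given on $[-\pi,\pi]$ by
\[
P(s)=c(s)+\chi(s/s_0)\big(e^{2s_0s}(1,s)-c(s)\big).
\]
For $|s|\le2s_0$, the last factor is $\lesssim s_0^2$ in norm and its derivative is $\lesssim s_0$. Thus $P\to c$ in $C^1$ as $s_0\to0$. Fix $s_0$, depending only on $M$, so small that $2/3\le|P|\le4/3$ and the polar angle of $P$ has positive derivative and advances by $2\pi$ per period.

Then $(\rho,s)\mapsto\rho P(s)$, with $\rho>0$ and $s$ taken modulo $2\pi$, is a diffeomorphism onto $\RR^2\setminus\{0\}$. Define
\[
F(\rho P(s))=\rho\big(P'(s)-s_0P(s)\big),\qquad F(0)=0 .
\]
This field has four properties.
\begin{itemize}
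\item It is positively homogeneous of degree one and smooth away from $0$, so it is globally Lipschitz.
\item Its trajectories are $t\mapsto\rho e^{-s_0t}P(s+t)$. Their norm is at most $2e^{-s_0t}$ times the initial norm.
\item For $k\ge1$, the $k$th derivative of a trajectory is at most $R^kM_k$ times its norm, where $R$ depends only on $M$. This follows from Leibniz's rule, since $M$ is nondecreasing.
\item On the cone $0\le z\le s_0\xi$, which corresponds to $0\le s\le s_0$, it equals $F(\xi,z)=(s_0\xi,\,s_0z+\xi)$.
\end{itemize}

Choose $b\in(0,1/2]$ with $bR\le1$ and $b\operatorname{Lip}(F)\le1$, and put $a=bs_0$. On the state $(\xi,z_1,\dots,z_N)$, let $f_j^0$ be
\[
\dot\xi=a\xi,\qquad\dot z_j=az_j+b\xi,\qquad\dot z_k=-az_k\quad(k\ne j).
\]
Let $f_i^1$ equal $bF$ on the coordinates $(\xi,z_i)$ and $-az_k$ on the others. By the first three properties, every system $i$ satisfies Assumptions~\ref{a:lip}--\ref{a:smooth} whenever $\alpha\le a$.

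Along the decoy trajectory,
\[
0\le z_i(t)\le b\int_0^t\mathbf 1\{p(s)=i\}\,e^{a(t-s)}\xi(s)\,ds\le b\,T_i(t)\,\xi(t).
\]
Take $T=s_0N/b$ and choose $i$ with $T_i(T)\le s_0/b$. Then $(\xi,z_i)$ stays in the cone, so $w^i=0$ on $[0,T]$. For large $N$ and every $\tau$, \eqref{eq:decoy} gives
\begin{equation}\label{eq:lb3}
\Gamma_M(N,\tau)\ge e^{s_0^2N-1}.
\end{equation}

\paragraph{Combining the bounds.}
We always have $\Gamma_M\ge\Gamma_{\rm lin}$. For quasi-analytic $M$, the second claim follows from \eqref{eq:ub}, \eqref{eq:lb1} and \eqref{eq:lb2}, with $\alpha_0=1/32$. For other $M$ it follows from \eqref{eq:lb3} and the upper bound $\log\Gamma_M=O(N)$, with $\alpha_0=bs_0$. The third claim follows from \eqref{eq:ub} and \eqref{eq:lb2}, because $\log(\kappa/\alpha)\asymp\log\kappa$ when $\kappa\ge\alpha^{-2}$. \qed

\section{Proof of Theorem~\ref{thm:switch}}\label{app:switch}

We keep the parameters \eqref{eq:par}. A \emph{plan} $J=(j_1,\dots,j_L)\in[N]^L$ applies these candidates in order, each for time $h=H/L$. Let $Y_J(\cdot\,;x)$ be its undisturbed output from $x$.

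\paragraph{Step 1: some plan is good.}
We show that for a constant $L$, every $x$ has a plan with
\begin{equation}\label{eq:plan}
S(Y_J(\cdot\,;x))\le2\theta^2|x| .
\end{equation}
We use Maurey's sampling argument \cite{pisier}. Let $p$ and $\bar x$ be the signal and trajectory given by (ii). Draw $U_\ell$ uniformly from $[(\ell-1)h,\ell h]$, independently for each $\ell$, and set $j_\ell=p(U_\ell)$. The vectors
\[
hf_{j_\ell}(\bar x(U_\ell))-\big(\bar x(\ell h)-\bar x((\ell-1)h)\big)
\]
are independent and centered, with second moments at most $h^2\kappa^2|x|^2$. By Doob's inequality, for some outcome all their partial sums have norm at most $2\kappa H|x|/\sqrt L$.

Fix that outcome, and let $J(u)$ be the candidate its plan applies at time $u$. The speed of $\bar x$ is at most $\kappa|x|$, so for $s\le H$,
\[
\Big|\bar x(s)-x-\int_0^sf_{J(u)}(\bar x(u))\,du\Big|\le\kappa\Big(\frac{2H}{\sqrt L}+Hh+2h\Big)|x| .
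\]
By Gr\"onwall's inequality, the trajectory of the plan is within $\varepsilon|x|$ of $\bar x$ once $L$ is a large enough constant. Then $|Y_J(s;x)|\le(\kappa e^{-2\beta s}+\varepsilon)|x|$, which gives \eqref{eq:plan}.

\paragraph{Step 2: finitely many Lie derivatives predict a plan.}
Fix $J$. For a word $u=u_1\cdots u_k$ in the alphabet $[L]$, let $g_u=\mathcal L_{j_{u_1}}\cdots\mathcal L_{j_{u_k}}g$, with $g_\emptyset=g$. While $j_\ell$ is applied, the time derivative of $g_u$ is $g_{\ell u}$.

We claim the following for every piece $\ell$, word $v$ and $\epsilon>0$. On the $\ell$th piece of the plan's trajectory from $x$, the value of $g_v$ is within $\epsilon|x|$ of a finite sum $\sum_ua_u(s)g_u(x)$, where the step functions $a_u$ do not depend on $J$, $x$, $N$ or the system.

On that piece, the $k$th time derivative of $g_v$ is at most $e^HM_{k+|v|}|x|$ by (iii). The shifted sequence $(M_{k+|v|})_k$ is again quasi-analytic. Lemma~\ref{l:ext} therefore approximates $g_v$ within $\epsilon|x|/2$ by a combination of finitely many values $g_{\ell\cdots\ell v}$ at the start of the piece. For $\ell=1$ this proves the claim. For $\ell>1$ these values are taken at the end of piece $\ell-1$, so by induction they can be approximated to any accuracy.

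Taking $v$ empty on each piece, we obtain $r$ and step functions $a_u$ such that
\begin{equation}\label{eq:lie}
\sup_{s\le H}\Big|Y_J(s;x)-\sum_{|u|<r}a_u(s)g_u(x)\Big|\le\frac\varepsilon4|x| .
\end{equation}

\paragraph{Step 3: one short trial reveals these derivatives.}
For a piecewise-constant signal $\pi$ with values in $[L]$, let $E_\emptyset=1$ and
\[
E_u(s)=\operatorname{vol}\{0<s_1<\dots<s_k<s:\ \pi(s_i)=u_i\text{ for all }i\}.
\]
Apply candidate $j_{\pi(s)}$ at time $s$, starting from $x$. Repeated use of the fundamental theorem of calculus gives the Chen--Fliess expansion \cite{fliess} of the undisturbed output:
\begin{equation}\label{eq:cf}
\Big|g(x(s))-\sum_{|u|<r}E_u(s)g_u(x)\Big|\le M_re^s\frac{s^r}{r!}|x| .
\end{equation}

We choose $\pi$ so that the functions $E_u$ with $|u|<r$ are linearly independent, in the spirit of the universal inputs of \cite{swm}. Let $\mathcal A$ be the algebra of noncommutative polynomials in $L$ letters, modulo words of length at least $r$. Put $E(s)=\sum_uE_u(s)\,u\in\mathcal A$. Applying letter $\ell$ for a further time $s'$ multiplies $E$ on the right by $\exp(s'\ell)$.

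The products $\exp(s_1\ell_1)\cdots\exp(s_k\ell_k)$ with $s_i\ge0$ span $\mathcal A$, because their mixed derivatives at $0$ give all words. They still span $\mathcal A$ after multiplication by the invertible element $E(s)$. So if the values of $E$ up to time $s$ do not span $\mathcal A$, some continuation of $\pi$ enlarges their span. After finitely many continuations they span $\mathcal A$, which is the required independence.

Rescale this fixed signal to a duration $\delta\le1$. This multiplies $E_u$ by a constant times $\delta^{|u|}$. Run it, and fit $y$ by $\sum_{|u|<r}\hat g_uE_u$ in $L_2[0,\delta]$. As in \eqref{eq:ls}, the bounds \eqref{eq:cf} and \eqref{eq:gron} give
\[
|\hat g_u-g_u(x)|\le C\delta^{-|u|-1/2}\big(\delta^{r+1/2}|x|+D\big),
\]
where $D$ is the $L_2$-norm of $d$ during the trial. By \eqref{eq:lie}, the forecast $\widehat Y_J=\sum_ua_u\hat g_u$ satisfies
\begin{equation}\label{eq:forJ}
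\sup_{[0,H]}|\widehat Y_J-Y_J(\cdot\,;x)|\le(\varepsilon/4+C\delta)|x|+C\delta^{1/2-r}D .
\end{equation}

\paragraph{Step 4: the supervisor.}
Let $\mu\le1/e$ be a small constant, and put $\delta=\mu N^{-L}$. In each round, the supervisor runs the trials of all $N^L$ plans one after another, which takes time $\mu$. It then applies a plan that minimizes $S(\widehat Y_J)$. Its dwell time is at least a constant times $\delta$.

Consider a round starting at time $t$. Put $X=|x(t)|$, $x'=x(t+\mu)$ and $D=\norm d_{[t,t+\mu+H]}$. During the trials the state stays within $e(\mu X+D)$ of $x(t)$, so its norm is at most $2X+eD$. Each $Y_J$ is $e^H$-Lipschitz in the initial state. For small enough $\mu$, \eqref{eq:forJ} therefore gives
\[
|S(\widehat Y_J)-S(Y_J(\cdot\,;x'))|\le\theta^2X+CN^{Lr}D\qquad\text{for all }J .
\]
By \eqref{eq:plan} at $x'$, the selected plan has $S(Y_J(\cdot\,;x'))\le6\theta^2X+CN^{Lr}D$. Lemma~\ref{l:norm} and \eqref{eq:gron} now yield
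\[
|x(t+\mu+H)|\le(2\varepsilon+12\Lambda\theta^2)X+CN^{Lr}D\le X/e+CN^{Lr}D .
\]
Rounds last between $H$ and $H+1$, and within a round $|x(t+s)|\le C(X+\norm d_{[t,t+s]})$. Unrolling this recursion and applying Cauchy--Schwarz, as after \eqref{eq:unroll}, proves the theorem. \qed

\end{document}
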